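# Tight Bounds for Repeated Optimal Stopping: The Price of Baseline Guarantees and Unknown Arrival Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated optimal stopping, a learner faces $T$ independent copies of an unknown stopping instance with $n$ items. Harada, Kawase, and Sumita asked for low regret together with a guarantee that the learner matches a baseline in round $t$ with probability $1-O(1/t)$. They proved a lower bound of $\Omega(T/\log T)$ under semi-bandit feedback, and an upper bound under full feedback that grows with the number $K$ of possible arrival orders. We determine how far these bounds can be improved when the failure probability is $1/t$.

First, for the prophet inequality with an unknown distribution on at most $K\le (n-2)!$ orders, semi-bandit feedback forces regret $\Omega(T\min\{1,\sqrt{K/\log T}\})$. Second, for a three-item problem whose profit is not revealed at the stopping time, it forces regret $\Omega(T\sqrt{\log\log T/\log T})$, and even $\Omega(T)$ if each round must use a deterministic algorithm. Third, these bounds are attained for every fixed baseline by learners that flip coins between rounds. In particular, sublinear regret is possible under semi-bandit feedback.

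Under full feedback, the optimal regret for the prophet inequality is $\Theta(\min\{T,\sqrt{(K+\log T)T}\})$ for $K\le(n-1)!$. Thus a factorial dependence on $n$ is unavoidable when the order distribution is unknown. For uniformly random order, the optimal regret is $\Theta(\sqrt{T\log T})$ for every $n\ge2$.

## 1 Introduction

A seller who screens a stream of offers every day usually has a stopping rule in place before any learning begins. The seller would like to approach the best rule for the market, but also wants assurance that the rule used on any given day is no worse than the existing one.

Harada, Kawase, and Sumita [5] formalized these two goals as low regret and a per-round baseline guarantee. Their results leave two gaps. If the learner sees only the offers that arrive before it stops, they show that the regret is $\Omega(T/\log T)$, which does not decide whether it can be $o(T)$. If all offers are revealed after each round, they obtain regret $O(\sqrt{\kappa T\log T})$, where $\kappa$ can be as large as $e\cdot n!$, while their lower bound is $\Omega(\sqrt T)$.

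We prove stronger lower bounds in both settings and match them up to constant factors. For the prophet inequality, the bounds depend on two quantities. One is the number $K$ of possible arrival orders. The other is the total allowance for failure over all rounds, which is about $\ln T$.

A simple count suggests that semi-bandit regret should be linear. The learner can afford about $\ln T$ rounds that are worse than the baseline, but verifying an improvement of size $\Delta$ with error probability $1/T$ takes about $\ln T/\Delta^2$ observations. This count misses that testing a *better* algorithm does not violate the guarantee. A learner can therefore test more often as its evidence grows. Our lower bounds measure how much this helps, and they show that the answer depends on whether an algorithm's profit is visible when it stops.

### 1.1 Settings

We use the model of [5], with profits scaled to $[0,1]$. An instance $\mathbf D=(D_1,\dots,D_n;\Pi)$ consists of distributions $D_j$ on $[0,1]$ and a distribution $\Pi$ on permutations of $[n]$. Values $Y_j\sim D_j$ and an order $\pi\sim\Pi$ are drawn independently. Step $i$ reveals $\pi(i)$ and $X_i=Y_{\pi(i)}$, and an online algorithm either stops or continues. Stopping at step $i$ earns $p(\mathbf X,i)\in[0,1]$ for a known function $p$, where $i=n+1$ means that every item was rejected.

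The *prophet inequality* has profit $p^{\rm rwd}(\boldsymbol x,i)=x_i$ and $p^{\rm rwd}(\boldsymbol x,n+1)=0$. We call $p$ *observable* if $p(\boldsymbol x,i)$ depends only on $x_1,\dots,x_i$ for each $i\in[n]$. Thus $p^{\rm rwd}$ is observable. Our example of a profit that is not observable is the *delayed profit* for $n=3$:
$$p^{\rm del}(\boldsymbol x,1)=x_3,\qquad p^{\rm del}(\boldsymbol x,2)=x_2,\qquad p^{\rm del}(\boldsymbol x,3)=p^{\rm del}(\boldsymbol x,4)=0 .$$
It satisfies the assumptions (P1), (P2), and (A1) of [5].

Let $\mathfrak D_{n,K}$ be the class of instances in which $\Pi$ is supported on at most $K$ permutations. Let $\mathfrak D^{\rm adv}$ and $\mathfrak D^{\rm r.o.}$ be the classes in which $\Pi$ is the point mass at the identity and the uniform distribution, respectively. The learner knows the class and the horizon $T$, but not the instance.

Each round uses a fresh sample $(\mathbf X,\pi)\sim\mathbf D$. Under *full feedback*, the whole sample is revealed after the round. Under *semi-bandit feedback*, the learner sees only the values and indices up to its stopping time. The profit is not reported separately.

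### 1.2 Baseline Guarantee and Regret

For a possibly randomized online algorithm $h$, let $h(\mathbf D)$ be its expected profit, and let $\mathrm{Opt}(\mathbf D)=\sup_h h(\mathbf D)$. Before round $t$, the learner selects an algorithm $h_t$ using its past feedback and private coins. Its regret is
$$\mathbb E\Big[\sum_{t=1}^T\big(\mathrm{Opt}(\mathbf D)-h_t(\mathbf D)\big)\Big].$$

Fix a known online algorithm $g$, the *baseline*. Round $t$ is *unsafe* if $h_t(\mathbf D)<g(\mathbf D)$. Given $\delta_1,\dots,\delta_T\in(0,1]$, the learner is *$(\delta_t)$-safe* if
$$\Pr[h_t(\mathbf D)<g(\mathbf D)]\le\delta_t\qquad\text{for every } t\in[T]\text{ and every }\mathbf D\text{ in the class.}$$
The *optimal regret* is the smallest worst-case regret of a safe learner, maximized over baselines. We write
$$N=\max\Big\{2,\sum_{t=1}^T\delta_t\Big\},$$
so a safe learner has at most $N$ unsafe rounds in expectation.

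The internal coins of $h_t$ are averaged in $h_t(\mathbf D)$. The coins used to select $h_t$ count toward the probability of an unsafe round, as in the proof of [5, Proposition 3]. Our lower bounds allow such selection coins, and our semi-bandit upper bounds use them.

### 1.3 Related Work

For the prophet inequality with a fixed order and no baseline, Guo et al. [4] showed that $\tilde O(n/\varepsilon^2)$ samples suffice to learn an $\varepsilon$-optimal algorithm. Jin et al. [6] removed the dependence on $n$, and our Lemma 5 extends their martingale argument to random orders. Under limited feedback, a sequence of regret bounds [3, 1, 7] led to Wang's semi-bandit bound $O(\sqrt T\,[1+\log(nT)]^2)$ [13]. A lower bound of $\Omega(\sqrt T)$ holds even for two items in a fixed order under full feedback; see [3] and [5, Theorem 16].

Ezra et al. [2] study the cost of not knowing the arrival order in a single round. For correlated values, Jin et al. [6] prove a sample lower bound of $\Omega(n/\varepsilon^2)$ by spreading the samples over $n$ decision points. We use the same dilution idea, but our values are independent and the order creates factorially many decision points.

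Conservative bandits require a fixed fraction of the baseline reward, either cumulatively [15] or in every round [9]. The guarantee considered here leaves no such slack. Our switching rule combines betting supermartingales [14] with the randomized Markov inequality of Ramdas and Manole [10]. Hiding exploration inside a profitable action, and letting the exploration probability grow, are ideas from incentivized exploration [8, 12].

### 1.4 Hardness Results

Let $g^\circ$ be the baseline that accepts the first nonzero value. All constants in this subsection are absolute.

#### 1.4.1 Hardness under Semi-Bandit Feedback

Our first result says that a safe learner does no better, up to a constant factor, than one that sees only $N$ samples in total.

**Theorem 1.** *Let $n\ge2$, $1\le K\le(n-2)!$, and $N\le T/32$. For the prophet inequality on $\mathfrak D_{n,K}$ under semi-bandit feedback, every learner that is $(\delta_t)$-safe for $g^\circ$ has worst-case regret*
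$$\Omega\Big(T\min\Big\{1,\sqrt{K/N}\Big\}\Big).$$

The proof is in Appendix A. For $K=1$ and $\delta_t=O(1/t)$, this improves [5, Theorem 1] from $\Omega(T/\log T)$ to $\Omega(T/\sqrt{\log T})$. If $\Pi$ is unrestricted, the regret remains linear for horizons as long as $e^{(n-2)!}$.

#### 1.4.2 Hardness of Delayed Profits

When the profit is not observable, running a better algorithm need not produce evidence that it is better. This makes the problem strictly harder.

**Theorem 2.** *Let $N\le T/32$. Consider $p^{\rm del}$ on $\mathfrak D^{\rm adv}$ under semi-bandit feedback, with the baseline that stops at step $2$.*

1. *Every $(\delta_t)$-safe learner has worst-case regret $\Omega\big(T\sqrt{\ln(\min\{N,T/N\})/N}\big)$.*
2. *If every $h_t$ is a deterministic algorithm, possibly selected at random, then the worst-case regret is $\Omega\big(T\min\{1,\sqrt{\ln(T/N)/N}\}\big)$.*

The proof is in Appendix B. For $\delta_t=\Theta(1/t)$, the two bounds are $\Omega(T\sqrt{\log\log T/\log T})$ and $\Omega(T)$.

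#### 1.4.3 Hardness under Full Feedback

Under full feedback, the orders and the confidence level impose separate costs.

**Theorem 3.** *Consider the prophet inequality with $n\ge 2$ under full feedback.*

1. *For $1\le K\le(n-1)!$, every learner on $\mathfrak D_{n,K}$, safe or not, has worst-case regret $\Omega(\min\{T,\sqrt{KT}\})$.*
2. *Suppose that $\delta_t\le\delta\le1/16$ for at least $T/2$ rounds. On each of $\mathfrak D^{\rm adv}$ and $\mathfrak D^{\rm r.o.}$, every learner that is $(\delta_t)$-safe for $g^\circ$ has worst-case regret $\Omega(\min\{T,\sqrt{T\ln(1/\delta)}\})$.*

The proof is in Appendix C. The main theorem of [5] gives regret $O(\sqrt{\kappa T\log T})$ with failure probability $2t^{-\kappa}$, where $\kappa=\min\{nK,e\cdot n!\}$. By part 2, that regret is optimal at that failure probability whenever it is below $T$. By part 1, a factorial term survives even if the guarantee is dropped.

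### 1.5 Positive Results

The learners of Section 3 match these lower bounds.

**Theorem 4.** *Let $\delta_t=1/t$ and $n\ge2$, and let $T$ exceed an absolute constant. The optimal regret is as given in the last column of Table 1, with absolute constants.*

**Table 1.** Regret bounds for safe learners. The profit is $p^{\rm rwd}$ unless stated otherwise.

| Feedback | Problem | Bounds in [5] | Optimal regret |
|---|---|---|---|
| Semi-bandit | $\mathfrak D_{n,K}$, $K\le(n-2)!$ | $\Omega(T/\log T)$ | $\Theta(T\min\{1,\sqrt{K/\log T}\})$ |
| Semi-bandit | $\mathfrak D^{\rm adv}$, $p^{\rm del}$ | none | $\Theta(T\sqrt{\log\log T/\log T})$ |
| Semi-bandit | $\mathfrak D^{\rm adv}$, $p^{\rm del}$, deterministic $g$ and $h_t$ | none | $\Theta(T)$ |
| Full | $\mathfrak D_{n,K}$, $K\le(n-1)!$ | $\Omega(\sqrt T)$, $O(\sqrt{nKT\log T})$ | $\Theta(\min\{T,\sqrt{(K+\log T)T}\})$ |
| Full | $\mathfrak D^{\rm adv}$ | $\Omega(\sqrt T)$, $O(\sqrt T\log T)$ | $\Theta(\sqrt{T\log T})$ |
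| Full | $\mathfrak D^{\rm r.o.}$ | $\Omega(\sqrt T)$, $O(\sqrt{n2^nT\log T})$ | $\Theta(\sqrt{T\log T})$ |

Weaker guarantees give polynomial savings. For $\delta_t=t^{-\alpha}$ with a fixed $\alpha\in[1/3,1)$, Theorems 1 and 8 show that the first row becomes $\Theta(\min\{T,\sqrt K\,T^{(1+\alpha)/2}\})$, with constants depending on $\alpha$.

Our semi-bandit upper bounds concern a fixed baseline, as does the lower bound of [5]. We do not treat baselines that are retrained under semi-bandit feedback. We also do not determine the exact rates for $K$ beyond the stated ranges, or for the best-choice, last-success, and ski-rental objectives.

## 2 Preliminaries

### 2.1 Learning Rules

A *learning rule with error $r$* for a class maps $m$ complete samples, for any $m\geq1$, to an online algorithm $f$ such that $\mathbb E[\mathrm{Opt}(\mathbf D)-f(\mathbf D)]\le r(m)$ on every instance of the class.

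**Lemma 5.** *The prophet inequality has a learning rule with error $4/\sqrt m$ if $\Pi$ is known, and one with error $5\sqrt{K/m}$ on $\mathfrak D_{n,K}$.*

The proof is in Appendix D.

For $p^{\rm del}$ on $\mathfrak D^{\rm adv}$, we have $\mathrm{Opt}=\max\{\mathbb EX_2,\mathbb EX_3\}$. Comparing the two empirical means gives error $1/\sqrt m$. For the problems covered by the general framework of [5], their Lemma 14 gives error $O(\sqrt{\kappa\log(2m)/m})$.

### 2.2 Change of Measure

Our lower bounds use the following standard inequality.

**Lemma 6.** *Let $P\ll Q$ be distributions with $\mathbb E_Q[(dP/dQ)^2]\le1+c$. If an event $F$ is determined by $m$ i.i.d. samples and independent coins, then $\Pr_P[F]\le e^{cm/2}\sqrt{\Pr_Q[F]}$.*

*Proof.* The likelihood ratio of $m$ samples has second moment at most $(1+c)^m$ under $Q$. Apply the Cauchy–Schwarz inequality. ∎

For $P=\mathrm{Ber}(1/2+\Delta)$ and $Q=\mathrm{Ber}(1/2-\Delta)$ with $\Delta\le1/4$, we may take $c=22\Delta^2$, since $4\Delta^2/(1/4-\Delta^2)\le22\Delta^2$.

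## 3 General Result

We first learn a candidate $f$ from a few complete samples, and then test it against $g$. The test runs with a probability proportional to the evidence collected so far.

### 3.1 Switching rule

A *probe* is an online algorithm $w$ together with a statistic $Z\in[-2,2]$, computed from the feedback and the internal coins of one run of $w$. The *betting test* takes a probe, a block $J$ of consecutive rounds, a stake $\lambda\in(0,1/4]$, an initial wealth $W_0>0$, and a target $L\ge1$.

- In round $t\in J$, if the current wealth satisfies $W<L$, the test selects $w$ with probability $\min\{1,\delta_tW/2\}$. If it does so, it multiplies $W$ by $1+\lambda Z$.
- Once $W\ge L$, the test *accepts* and makes no further probes.

**Lemma 7.** *Let $\sum_{t\in J}\delta_t\ge b>0$ and $\bar\delta=\max_{t\in J}\delta_t$.*

1. *If $\mathbb EZ\le0$, the test probes in round $t$ with probability at most $\delta_tW_0/2$, and it accepts with probability at most $W_0/L$.*
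2. *If $\lambda\mathbb EZ-2\lambda^2\mathbb EZ^2\ge\rho>0$, the test fails to accept with probability at most*
$$\frac{3/W_0+\bar\delta\ln(2L)}{\rho b}.$$
*If also $W_0=1$, the expected number of probes is at most $\ln(2L)/\rho$.*

The proof is in Appendix E.1. In the failure probability of part 2, the confidence term $\ln(2L)$ is multiplied by the small number $\bar\delta$. This is why a total allowance of $\ln T$ can verify small improvements with error probability $1/T$.

### 3.2 Regret bound

A *phase* consists of two consecutive blocks $J_1,J_2$, each with $\sum_t\delta_t\ge b\ge16$, and a target $L$. Put $m=\lfloor b/8\rfloor$.

1. In each round $t\in J_1$, with probability $\delta_t/2$, reject every item and so observe a complete sample. Stop doing this once $2m$ samples are collected. If $J_1$ ends with fewer, output $g$ and skip the remaining steps.
2. Apply the learning rule to the first $m$ samples to obtain $f$.
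3. Run the betting test on $J_2$. Output $f$ if it accepts, and $g$ otherwise.

Rounds in which the phase neither collects a sample nor probes are *free*. We use one of two probes.

**Observable profits.** Let $\lambda=b^{-1/2}$ and $W_0=1$. The algorithm $w$ runs $f$ or $g$ according to a fair coin. The statistic $Z$ is the profit if it ran $f$, and minus the profit if it ran $g$.

**Arbitrary profits.** Let $\lambda=\sqrt{(\ln b)/m}$, with $b$ large enough that $\lambda\le1/4$. For a complete sample, let $U$ be the profit of $f$ on it, minus the profit of $g$ on it, minus $\lambda$. Let $W_0$ be the product of $1+\lambda U$ over the $m$ samples not used for training. With probability $\lambda$, the algorithm $w$ rejects every item and sets $Z=U$. Otherwise it runs $f$ and sets $Z=0$.

**Theorem 8.** *Suppose that $p$ is observable and that there is a learning rule with error $\sqrt{d/m}$, where $d\ge1$. For every fixed baseline, there is a $(\delta_t)$-safe learner under semi-bandit feedback with regret*

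1. *$O(T\sqrt{d/\log T})$ if $\delta_t=1/t$;*
2. *$O(\sqrt d\,T^{(1+\alpha)/2})$ if $\delta_t=t^{-\alpha}$ for a fixed $\alpha\in[1/3,1)$.*

**Theorem 9.** *Let $p$ be arbitrary, and suppose that there is a learning rule with error $r$. For every fixed baseline and all sufficiently large $T$, there is a $(1/t)$-safe learner under semi-bandit feedback with regret*
$$O\Big(T\cdot r\big(\lfloor(\ln T)/40\rfloor\big)+T\sqrt{\log\log T/\log T}\Big).$$

In particular, the problems covered by the framework of [5] admit semi-bandit regret $O(T\sqrt{\kappa\log\log T/\log T})$.

Under full feedback, the hold-out rule of [5] suffices once its threshold is set by the failure probability.

**Theorem 10.** *Suppose that there is a learning rule with error $\sqrt{d/m}$, where $d\ge 1$, and let $\delta=\min_t\delta_t$. Under full feedback there is a $(\delta_t)$-safe learner with regret $O(\sqrt{(d+\ln(1/\delta))T})$. This holds even if the baseline of round $t$ is computed from the first $\lfloor(t-1)/2\rfloor$ samples.*

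The proofs are in Appendices E.2–E.4.

*Proof of Theorem 4.* The lower bounds are Theorems 1–3 with $N=\Theta(\log T)$ and $\delta=2/T$. The upper bounds are Theorems 8–10 with the learning rules of Section 2.1, together with the trivial bound $T$. ∎

## 4 Lower Bound

This section gives the two families of prophet inequality instances behind Theorems 1 and 3. Throughout, $0<\Delta\le1/4$.

**Two-point instances.** In $\mathbf D_\pm$, let $Y_1\equiv1/2$ and $Y_2\sim\mathrm{Ber}(1/2\pm\Delta)$, and let all other values be $0$. The order is the identity or is uniformly random. For an algorithm $h$, let $e(h)$ be the probability that $h$ goes past item 1, conditional on item 1 preceding item 2. This number does not depend on the sign.

Item 1 precedes item 2 with probability at least $1/2$. In that case $h$ earns at most $1/2\pm\Delta e(h)$ in expectation, $g^\circ$ earns $1/2$, and waiting for item 2 earns $1/2\pm\Delta$. In the other case, $g^\circ$ earns the maximum value. Therefore
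$$e(h)>0\ \Rightarrow\ h(\mathbf D_-)<g^\circ(\mathbf D_-),\qquad e(h)=0\ \Rightarrow\ \mathrm{Opt}(\mathbf D_+)-h(\mathbf D_+)\ge\Delta/2.\tag{1}$$

**Order instances.** Take $\nu\ge3$ items:

- one *coin* with value $\mathrm{Ber}(1/2)$;
- $\lceil(\nu-1)/2\rceil$ *high* items with value $5/8$;
- $\lfloor(\nu-1)/2\rfloor$ *low* items with value $1/2$.

A *context* is a sequence of $\nu-2$ distinct items that omits the coin and one low item, and ends with a high item. The number of contexts is
$$\Big\lceil\frac{\nu-1}2\Big\rceil\Big\lfloor\frac{\nu-1}2\Big\rfloor(\nu-3)!\ \ge\ \frac{(\nu-1)!}4 .$$

Fix $k$ contexts and a sign vector $s\in\{\pm1\}^k$. In the instance $\mathbf D_s$, the order starts with a uniformly random context $j\in[k]$. The coin then precedes the remaining low item with probability $1/2+s_j\Delta$. The support consists of $2k$ orders. Neither the support nor the value distributions depend on $s$.

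After the context, the best expected profit is $3/4$ if the coin comes first and $1/2$ otherwise. Going past context $j$ is thus worth $5/8+s_j\Delta/4$. Stopping inside the context earns at most $5/8$, with equality at its last item.

For an algorithm $h$, let $e_j\in[0,1]$ be its probability of going past context $j$ when that context occurs. This does not depend on $s$. With $k_+=|\{j:s_j=1\}|$, we obtain
$$h(\mathbf D_s)\le\frac58+\frac\Delta4\cdot\frac{\langle e,s\rangle}k,\qquad \mathrm{Opt}(\mathbf D_s)=\frac58+\frac\Delta4\cdot\frac{k_+}k.\tag{2}$$

**Lemma 11.** *Let $k\ge512$ and $m\Delta^2\le k/256$. Let $s$ be uniformly random, and let $e\in[0,1]^k$ be determined by $m$ samples from $\mathbf D_s$ and independent coins. Then $\Pr[\langle e,s\rangle\ge k/4]\le1/50$.*

*Proof.* Let $Q$ be the law of a sample when the last two items are ordered uniformly at random. The likelihood ratio of $\mathbf D_s$ to $Q$ takes the values $1\pm2\Delta$ with equal probability under $Q$, so Lemma 6 applies with $c=4\Delta^2$.

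Let $F_s$ be the event $\langle e,s\rangle\ge k/4$. Under $Q$, the vector $e$ is independent of $s$, and Hoeffding's inequality gives $\mathbb E_s\Pr_Q[F_s]\le \exp(-k/32)$. By Lemma 6 and Jensen's inequality,
$$\mathbb E_s\Pr_{\mathbf D_s}[F_s]\le \exp(2m\Delta^2-k/64)\le \exp(-k/128)\le1/50.\qquad∎$$

Under semi-bandit feedback, these instances need one more ingredient. A learner that found a single favorable context could use the gain there to pay for exploring other contexts safely. To prevent this, we put an *entry item* in front, with value slightly above $5/8$. Rejecting it has a cost that is paid before the context is seen. The cost is recovered only if $\langle e,s\rangle\ge k/4$, which Lemma 11 makes unlikely.

## References

1. A. Agarwal, R. Ghuge, and V. Nagarajan. Semi-bandit learning for monotone stochastic optimization. FOCS 2024.
2. T. Ezra, M. Feldman, N. Gravin, and Z. G. Tang. "Who is next in line?" On the significance of knowing the arrival order in Bayesian online settings. SODA 2023.
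3. K. Gatmiry, T. Kesselheim, S. Singla, and Y. Wang. Bandit algorithms for prophet inequality and Pandora's box. SODA 2024.
4. C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. COLT 2021.
5. T. Harada, Y. Kawase, and H. Sumita. Online algorithms for repeated optimal stopping: Balancing baseline guarantees and regret. arXiv:2511.04484.
6. B. Jin, T. Kesselheim, W. Ma, and S. Singla. Sample complexity of posted pricing for a single item. NeurIPS 2024.
7. J. Liu, Z. Chen, K. Wang, H. Luo, and L. J. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. arXiv:2505.18828.
8. Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. EC 2015.
9. A. Moradipari, C. Thrampoulidis, and M. Alizadeh. Stage-wise conservative linear bandits. NeurIPS 2020.
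10. A. Ramdas and T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
11. L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.
12. M. Sellke and A. Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. EC 2021.
13. K. Wang. Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265.
14. I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 2024.
15. Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. ICML 2016.

## A Proof of Theorem 1

Let $m=\lceil8N\rceil$, so that $m\le9N\le T/2$. In the instances below, the first item has a fixed index and a fixed positive value, and $g^\circ$ accepts it. Call round $t$ *exploring* if $h_t$ rejects the first item with positive probability. Let $M$ be the number of exploring rounds.

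A non-exploring round reveals nothing about the instance, and whether a round is exploring is decided before its input is drawn. We may therefore draw an i.i.d. sequence of inputs in advance and give its $i$th entry to the $i$th exploring round. The event $M\ge m$, and the algorithms selected in the first $m$ exploring rounds, are determined by the first $m$ entries and the learner's coins. Here and below, the coins include the internal coins of the selected algorithms.

Put $k=\lfloor K/4\rfloor$.

**Case $k<512$.** It suffices to prove $\Omega(T/\sqrt N)$. Use $\mathbf D_\pm$ with the identity order and $\Delta=1/(20\sqrt N)$. By (1), every exploring round is unsafe on $\mathbf D_-$, so $\Pr_-[M\ge m]\le N/m\le1/8$. Lemma 6 gives
$$\Pr_+[M\ge m]\le e^{11\Delta^2m}/\sqrt8\le e^{99/400}/\sqrt8\le1/2 .$$
On $\mathbf D_+$, at least $T/2$ rounds are therefore non-exploring with probability at least $1/2$. By (1), the regret is at least $\Delta T/8$.

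**Case $k\ge512$.** Let $\Delta=\min\{1/4,\sqrt{k/m}/16\}$. Take the order instances on $\nu=n-1$ items. They have enough contexts because $k\le(n-2)!/4$. Place an entry item of value $5/8+\Delta/16$ in front, and again write $\mathbf D_s$ for the result. It has $2k\le K$ orders. Draw $s$ uniformly at random.

Suppose that $h$ rejects the entry item with probability $a>0$. Let $e$ be its vector of probabilities of going past the contexts, conditional on this rejection. By (2),
$$h(\mathbf D_s)-g^\circ(\mathbf D_s)\le\frac{a\Delta}4\Big(\frac{\langle e,s\rangle}k-\frac14\Big).$$
An exploring round is thus unsafe unless $\langle e,s\rangle\ge k/4$.

For $i\le m$, let $e^{(i)}$ be the vector of the $i$th exploring round, or $0$ if there is no such round. Lemma 11 applies to each $e^{(i)}$. If $M\ge m$, then each $i\le m$ either gives an unsafe round or satisfies $\langle e^{(i)},s\rangle\ge k/4$. Taking expectations yields
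$$m\Pr[M\ge m]\le N+m/50,$$
and hence $\Pr[M\ge m]\le1/6$.

By (2), a non-exploring round has regret at least $G=\frac\Delta4(k_+/k-1/4)^+$. We have $0\le G\le3\Delta/16$ and $\mathbb EG\ge\Delta/16$. The regret, averaged over $s$, is therefore at least
$$\frac T2\,\mathbb E\big[G\,\mathbf 1_{\{M<m\}}\big]\ge\frac T2\Big(\frac\Delta{16}-\frac16\cdot\frac{3\Delta}{16}\Big)=\frac{\Delta T}{64}.$$
Since $\Delta=\Omega(\min\{1,\sqrt{K/N}\})$, the theorem follows. ∎

## B Proof of Theorem 2

Let $X_1\equiv X_2\equiv1/2$ and $X_3\sim\mathrm{Ber}(1/2\pm\Delta)$, and call these two instances $\mathbf D_\pm$. Let $a_t$ be the probability that $h_t$ stops at step 1, and let $e_t$ be the probability that it reaches step 3. Then
$$h_t(\mathbf D_\pm)=\tfrac12\pm a_t\Delta-\tfrac12e_t,$$
while the baseline earns $1/2$.

Say that round $t$ *deviates* if $a_t+e_t>0$. Call it *light* if $0<e_t\le2\Delta$ and *heavy* if $e_t>2\Delta$. On $\mathbf D_-$, every deviating round is unsafe. On $\mathbf D_+$, every heavy round is unsafe, and every non-deviating round has regret $\Delta$.

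Let $m=\lceil8N\rceil\le9N$ and $R=T/(2N)\ge16$. By Markov's inequality, at least $T/2$ rounds have $\delta_t\le1/R$. Set $S=\min\{N,R\}$ for part 1 and $S=R$ for part 2, and choose
$$\Delta=\min\Big\{\frac14,\ \frac1{40}\sqrt{\frac{\ln S}N}\Big\}.$$

As in Appendix A, let the $i$th observation of $X_3$ be the $i$th entry of an i.i.d. sequence. If an event $F$ is determined by the first $m$ entries and the coins, then Lemma 6 gives
$$\Pr_+[F]\le e^{99N\Delta^2}\sqrt{\Pr_-[F]}\le S^{1/16}\sqrt{\Pr_-[F]}.\tag{3}$$

Fix a round $t$ with $\delta_t\le1/R$. If it deviates, then one of the following three events occurs.

**$F_1$: round $t$ deviates, and fewer than $m$ observations precede it.** We have $\Pr_-[F_1]\le1/R$. By (3), $\Pr_+[F_1]\le R^{-7/16}\le3/8$.

**$F_2$: at least $m/2$ rounds are heavy.** Safety on $\mathbf D_+$ gives $\Pr_+[F_2]\le2N/m\le1/4$.

**$F_3$: at least $m$ observations are made, and at least half of the first $m$ occur in light rounds.** In part 2 we have $e_t\in\{0,1\}$ in every round, so there are no light rounds and $F_3$ is empty.

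In part 1, there are at most $N$ light rounds in expectation on $\mathbf D_-$. Each yields an observation with probability at most $2\Delta$. Hence $\Pr_-[F_3]\le2\Delta N/(m/2)\le\Delta/2$. Since $\ln S\le\ln N\le\sqrt N$, we have $\Delta\le N^{-1/4}/40$. By (3),
$$\Pr_+[F_3]\le N^{1/16}N^{-1/8}/\sqrt{80}\le1/8.$$

Thus, on $\mathbf D_+$, round $t$ deviates with probability at most $3/4$. Summing over at least $T/2$ such rounds gives regret at least $\Delta T/8$, which proves both parts. ∎

## C Proof of Theorem 3

**Part 1.** Let $k=\min\{\lfloor K/4\rfloor,T\}$. If $k<512$, the claimed bound is $O(\sqrt T)$. It then follows from the two-item lower bound $\Omega(\sqrt T)$ of [5, Theorem 16], after appending items of value $0$.

Otherwise, take the order instances with $\nu=n$ and $\Delta=\sqrt{k/T}/16$, and draw $s$ uniformly at random. Lemma 11 applies with $m=T$ to the vector $e$ of each $h_t$. It gives $\mathbb E\langle e,s\rangle/k\le1/4+1/50$. Since $\mathbb Ek_+/k=1/2$, (2) shows that each round has expected regret at least $\Delta/20$. The total is at least $\sqrt{kT}/320$.

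**Part 2.** Take the two-point instances with $\Delta=\min\{1/4,\sqrt{\ln(1/\delta)/(44T)}\}$. If $\delta_t\le\delta$, then $\Pr_-[e(h_t)>0]\le\delta$ by (1). Lemma 6 gives
$$\Pr_+[e(h_t)>0]\le \exp(11\Delta^2T)\sqrt\delta\le\delta^{1/4}\le1/2 .$$
By (1), the regret on $\mathbf D_+$ is at least $\Delta T/8$. ∎

**Remark 12.** The full $n!$ in $\kappa$ is needed for the general framework of [5]. For $n\ge3$, let $p(\boldsymbol x,i)=x_i$ if $n-2\le i\le n$, and $0$ otherwise. This profit satisfies (P1), (P2), and (A1).

Use $\lfloor n/3\rfloor$ items of each of the three kinds, and give any remaining items value $0$. A context omits one coin and one low item and ends with a high item. There are $\lfloor n/3\rfloor^3(n-3)!\ge n!/60$ contexts. Both (2) and Lemma 11 remain valid, with $e_j$ averaged over the values inside context $j$. The proof of part 1 then gives regret $\Omega(\min\{T,\sqrt{n!\,T}\})$ when $\Pi$ is unrestricted. In the case $k<512$, place the two-item instance in the last two positions.

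## D Proof of Lemma 5

**Known $\Pi$.** Let $\phi_j(\theta)=\mathbb E(Y_j-\theta)^+$, and let $\hat\phi_j$ be its empirical version from the $m$ samples of item $j$. For each prefix $u$ of positive probability, define $\theta(u)=0$ if $u$ has length $n$, and otherwise
$$\theta(u)=\sum_j\Pi(j\mid u)\Big(\theta(uj)+\hat\phi_j\big(\theta(uj)\big)\Big),\tag{4}$$
where $\Pi(j\mid u)$ is the probability that item $j$ comes next. By induction, $\theta(u)\in[0,1]$, and $\theta(u)$ depends only on the samples of items outside $u$.

Write $\theta_i=\theta(\pi(1),\dots,\pi(i))$, and let $\theta_0$ be the value for the empty prefix. The algorithm $f$ stops at the first $i$ with $X_i\ge\theta_i$. Define
$$\eta_i=\phi_{\pi(i)}(\theta_i)-\hat\phi_{\pi(i)}(\theta_i),\qquad S_l=\sum_{i>l}\eta_i\quad(0\le l\le n).$$

First fix the samples. Since values are nonnegative, it suffices to compare $f$ with stopping times $\sigma\le n$. As in martingale duality [11], we use a pathwise inequality:
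$$X_\sigma\le\max\{X_\sigma,\theta_\sigma\}+\sum_{i<\sigma}(X_i-\theta_i)^+=\theta_0+\sum_{i\le\sigma}\big(\max\{X_i,\theta_i\}-\theta_{i-1}\big).$$
Equality holds for $f$. By (4), the $i$th summand on the right has the same conditional expectation as $\eta_i$, given the first $i-1$ steps. The event $\sigma\ge i$ is determined by those steps. Hence $\mathbb EX_\sigma\le\theta_0+\mathbb E\sum_{i\le\sigma}\eta_i$, with equality for $f$. Subtracting gives
$$\mathrm{Opt}(\mathbf D)-f(\mathbf D)\le2\,\mathbb E_\pi\max_l|S_l|.\tag{5}$$

Now fix $\pi$ and reveal the samples of $\pi(n),\pi(n-1),\dots,\pi(1)$ in turn. The threshold $\theta_i$ is known before the samples of $\pi(i)$ are revealed. So $\eta_n,\dots,\eta_1$ are martingale differences, and
$$\mathbb E\eta_i^2\le\frac1m\mathbb E\,\phi_{\pi(i)}(\theta_i)=\frac1m\mathbb E\,\hat\phi_{\pi(i)}(\theta_i).$$
Doob's inequality gives $\mathbb E\max_lS_l^2\le\frac4m\mathbb E\sum_i\hat\phi_{\pi(i)}(\theta_i)$.

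For any fixed samples, (4) telescopes to $\mathbb E_\pi\sum_i\hat\phi_{\pi(i)}(\theta_i)=\theta_0\le1$. Averaging over both $\pi$ and the samples therefore gives $\mathbb E\max_l|S_l|\le2/\sqrt m$. By (5), the error is at most $4/\sqrt m$.

**Unknown $\Pi$.** Let $\hat\Pi$ be the empirical distribution of the sampled orders. It is independent of the sampled values $Y_j$. Apply the rule above with $\hat\Pi$, and let $f$ act arbitrarily on unseen prefixes.

Replacing $\Pi$ by $\hat\Pi$ changes the expected profit of every algorithm by at most $d_{\rm TV}(\Pi,\hat\Pi)$. The error thus grows by at most
$$2\,\mathbb E\,d_{\rm TV}(\Pi,\hat\Pi)\le\sum_\tau\sqrt{\Pi(\tau)/m}\le\sqrt{K/m}.\qquad∎$$

## E Omitted Proofs from Section 3

### E.1 Proof of Lemma 7

In part 1, the wealth is a nonnegative supermartingale, so its expectation never exceeds $W_0$. The probability of probing in round $t$ is at most $\delta_t\mathbb E[W]/2$. The wealth is frozen on acceptance, so Markov's inequality bounds the acceptance probability by $W_0/L$.

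In part 2, we may assume $W_0<L$. Then $W\le2L$ throughout, since $|\lambda Z|\le1/2$. Using $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, and then Jensen's inequality, we obtain
$$\mathbb E\frac1{1+\lambda Z}\le1-\rho,\qquad\mathbb E\ln(1+\lambda Z)\ge\rho.\tag{6}$$

Consider the potential
$$\Phi=\frac2W+\bar\delta\ln\frac{2L}W\ \ge0 .$$
By (6), a probe decreases $\Phi$ in expectation by at least $\rho(2/W+\bar\delta)$. A round $t$ that starts with $W<L$ therefore decreases it in expectation by at least
$$\min\Big\{1,\frac{\delta_tW}2\Big\}\cdot\rho\Big(\frac2W+\bar\delta\Big)\ge\rho\,\delta_t .$$
If the test never accepts, every round of $J$ starts with $W<L$. So $\rho b\Pr[\text{no acceptance}]$ is at most the initial potential. This is at most $3/W_0+\bar\delta\ln(2L)$, because $\bar\delta\ln(1/W_0)\le1/W_0$.

Finally, each probe decreases the nonnegative quantity $\ln(2L/W)$ by at least $\rho$ in expectation. This gives the bound on the number of probes. ∎

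### E.2 Proof of Theorem 8

**One phase.** Step 1 makes round $t$ unsafe with probability at most $\delta_t/2$. Its selection probabilities sum to at least $b/2$, and it needs $2m\le b/4$ samples. By the Chernoff bound, it fails with probability at most $e^{-b/16}$. Success depends only on the coins, so the collected samples are i.i.d. from $\mathbf D$.

Condition on $f$, and let $\Gamma=f(\mathbf D)-g(\mathbf D)$. The probe satisfies
$$\mathbb EZ=\Gamma/2,\qquad Z^2\le1,\qquad w(\mathbf D)=g(\mathbf D)+\Gamma/2 .$$
If $\Gamma\ge0$, neither $w$ nor the output is worse than $g$. If $\Gamma<0$, Lemma 7 shows that round $t$ is a probe with probability at most $\delta_t/2$, and that the test accepts with probability at most $1/L$.

Let $A=3+\bar\delta\ln(2L)$, where $\bar\delta$ refers to $J_2$. If $\Gamma\ge8\lambda$, Lemma 7 applies with $\rho=\lambda\Gamma/4$ and gives
$$\Gamma\cdot\Pr[\text{no acceptance}]\le\frac{4A}{\lambda b}=4A\lambda .$$
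The same bound is immediate if $\Gamma<8\lambda$. Hence the output $f^*$ satisfies
$$\mathbb E[\mathrm{Opt}(\mathbf D)-f^*(\mathbf D)]\le\sqrt{d/m}+e^{-b/16}+4A\lambda=O\big(A\sqrt{d/b}\big).\tag{7}$$

Each probe has regret $\mathrm{Opt}(\mathbf D)-f(\mathbf D)+\Gamma/2$. If $\Gamma<8\lambda$, the terms $\Gamma/2$ sum to at most $4\lambda|J_2|$. Otherwise, Lemma 7 bounds their expected sum by $2\ln(2L)/\lambda$. So the expected regret of the rounds that are not free is at most
$$b+|J_2|\big(\sqrt{d/m}+4\lambda\big)+2\sqrt b\,\ln(2L).\tag{8}$$

**Part 1.** We may assume that $T$ is large, since otherwise the learner can always use $g$. Run one phase with
$$J_1=\{t:t\le T^{1/4}\},\qquad J_2=\{t:T^{1/4}<t\le T^{1/2}\},\qquad b=(\ln T)/5,\qquad L=T .$$
Use $g$ in the free rounds and $f^*$ after the phase. This is safe because $1/L\le\delta_t$ for all $t\le T$. Since $\bar\delta\le T^{-1/4}$, we have $A=O(1)$. By (7), the regret is at most $\sqrt T+O(T\sqrt{d/\log T})$.

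**Part 2.** For $j\ge1$, split the epoch $[2^j,2^{j+1})$ into two halves. Set $b_j=2^{(1-\alpha)j}/4$ and $L_j=2\cdot2^{\alpha(j+2)}$. Each half has $\sum_t\delta_t\ge b_j$. Run a phase in every epoch with $b_j\ge16$. In free rounds, and in epochs without a phase, use the output of the previous phase, or $g$ if there is none.

We have $1/L_j\le\delta_t/2$ throughout epoch $j+1$. So each round is unsafe with probability at most $\delta_t/2+\delta_t/2$. Moreover, $A=O(1)$ in every phase.

Only a constant number of rounds, depending on $\alpha$, precede the first output. By (7) and (8), each later epoch $j$ has regret
$$O\big(2^j\sqrt{d/b_j}+b_j\big)=O\big(\sqrt d\,2^{(1+\alpha)j/2}\big),$$
where we used $\alpha\ge1/3$. Summing over $j\le\log_2T$ completes the proof. ∎

### E.3 Proof of Theorem 9

Use the schedule of part 1 above with the probe for arbitrary profits. Step 1 is analyzed as before. Condition on $f$, and let $\Gamma=f(\mathbf D)-g(\mathbf D)$. Then
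$$|U|\le2,\qquad\mathbb EU=\Gamma-\lambda,\qquad\mathbb EZ=\lambda\,\mathbb EU,\qquad\mathbb EZ^2=\lambda\,\mathbb EU^2 .$$

*Safety.* If $\Gamma\ge\lambda$, then $w(\mathbf D)\ge f(\mathbf D)-\lambda\ge g(\mathbf D)$, so neither $w$ nor $f$ is worse than $g$. If $\Gamma<\lambda$, then $\mathbb EZ\le0$ and $\mathbb EW_0\le1$. Averaging Lemma 7 over $W_0$ bounds the probability of a probe in round $t$ by $\delta_t/2$, and the probability of acceptance by $1/T$.

*Regret.* If $\Gamma<18\lambda$, outputting $g$ instead of $f$ loses less than $18\lambda$. Suppose that $\Gamma\ge18\lambda$. Then
$$\lambda\,\mathbb EU-2\lambda^2\,\mathbb EU^2\ge\lambda(\Gamma-9\lambda)\ge9\lambda^2 .$$
As in (6), this gives $\mathbb E[1/W_0]\le e^{-9m\lambda^2}=b^{-9}$. It also shows that Lemma 7 applies to the probe with $\rho=9\lambda^3$. Since $\lambda\ge b^{-1/2}$ and $b=(\ln T)/5$, the test fails to accept with probability at most
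$$\frac{3b^{-9}+T^{-1/4}\ln(2T)}{9\lambda^3b}=O(1/b).$$

The expected loss of the output relative to $\mathrm{Opt}(\mathbf D)$ is therefore $r(m)+O(\lambda)$. Here $m=\lfloor(\ln T)/40\rfloor$ and $\lambda=O(\sqrt{\log\log T/\log T})$. The phase itself has regret at most $\sqrt T$. ∎

### E.4 Proof of Theorem 10

Use the baseline in rounds 1 and 2. In round $t\ge3$, learn $f$ from the first $m=\lfloor(t-1)/2\rfloor$ samples, and let $g$ be the baseline of that round. Let $\hat\Gamma$ be the average profit of $f$ minus that of $g$ on the other $\ell=t-1-m$ samples. Use $f$ if
$$\hat\Gamma\ge u:=\sqrt{2\ln(1/\delta_t)/\ell},$$
and use $g$ otherwise.

Condition on the first $m$ samples, and let $\Gamma=f(\mathbf D)-g(\mathbf D)$. If $\Gamma<0$, Hoeffding's inequality shows that $f$ is used with probability at most $e^{-\ell u^2/2}=\delta_t$. So the learner is safe.

If $\Gamma\le2u$, the loss relative to $f$ is at most $2u$. If $\Gamma>2u$, its expectation is at most $\Gamma e^{-\ell\Gamma^2/8}\le2/\sqrt\ell$. Round $t$ thus has expected regret at most
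$$\sqrt{d/m}+2u+2/\sqrt\ell=O\Big(\sqrt{(d+\ln(1/\delta))/t}\Big).$$
Summing over $t$ proves the theorem. ∎
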